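\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\sign}{sign}

\title{Tomography of Non-Interacting Fermion States\\ from Logarithmically Many Measurement Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

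\begin{document}
\maketitle

\begin{abstract}
We show that a state of $n$ non-interacting fermions in $m$ modes can be learned in polynomial time from $O(\log m)$ measurement bases. The bases are random beamsplitter networks, chosen in advance and using no ancillas. To reach trace distance $\eps$, the algorithm measures $O(mn/\eps^2)+\tilde O(\min\{m^2,mn^2\})$ copies, one at a time. The first term is optimal even for entangled measurements. The second drops to $\tilde O(mn)$ if we allow either $O(n+\log m)$ bases or exponential time. By comparison, Aaronson and Grewal use $O(m)$ bases and $O(m^3n^2/\eps^4)$ copies, and Christensen and Zhao use $\tilde O(mn^2/\eps^2)$ copies with a new basis for each.
\end{abstract}

\section{Introduction}

Fermions that do not interact have a short description. A state of $n$ of them in $m$ modes has $\binom mn$ amplitudes, all determined by one $n$-dimensional subspace of $\C^m$. The simplest way to probe such a state is to send it through a network of beamsplitters and phaseshifters and record which output modes are occupied. We call a choice of network a \emph{measurement basis}. An experiment that learns the state in this way has three costs: copies of the state, classical time, and distinct bases.

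Aaronson and Grewal \cite{AG} showed that, for trace distance $\eps$ and constant success probability, $O(m^3n^2/\eps^4)$ copies, $O(m^4n^2/\eps^4)$ time, and $O(m)$ bases suffice. They proposed reducing the number of bases to $O(n)$, and suggested that $\Theta(mn^2)$ copies might be optimal for unentangled measurements. We reduce the number of bases exponentially while bringing the number of copies close to the optimum for arbitrary measurements.

\begin{theorem}[Main result]\label{thm:main}
Let $2\le n\le m/2$ and $\eps\in(0,1)$, and let $\Psi$ be a state of $n$ non-interacting fermions in $m$ modes. For each row below, there is an algorithm with the listed costs that, with probability at least $0.9$, outputs a non-interacting fermion state within trace distance $\eps$ of $\Psi$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
 & \textup{Bases} & \textup{Copies} & \textup{Time}\\ \hline
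\textup{(a)} & $O(\log m)$ & $O(mn/\eps^2+\min\{m^2,mn^2\}\log^2 m)$ & $\tilde O(m^3n^2+m^2n^3/\eps^2)$\\
\textup{(b)} & $O(n+\log m)$ & $O(mn/\eps^2+mn\log^2 n)$ & $\tilde O(m^3n^2+m^2n^3/\eps^2)$\\
\textup{(c)} & $O(\log m)$ & $O(mn/\eps^2+mn\log^2 m)$ & \textup{exponential}
\end{tabular}
\end{center}
The bases are independent Haar-random $m\times m$ unitaries. They, and the number of copies measured in each, are fixed before any copy is measured.
\end{theorem}

Even entangled measurements need $\Omega(mn/\eps^2)$ copies (Theorem~\ref{thm:lower}). So each row has optimal copy complexity once its first term dominates; for (b), this happens when $\eps\le1/\log n$. Rows (b) and (c) are always within a squared logarithm of optimal, and so is (a) when $n=\Omega(m)$. At half filling, for example, (a) replaces the $O(m)$ bases and $O(m^5/\eps^4)$ copies of \cite{AG} by $O(\log m)$ bases and $O(m^2/\eps^2+m^2\log^2m)$ copies.

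The number of bases does not depend on $\eps$. Unlike those of \cite{AG}, however, our bases are random, and the failure probability includes their choice. It can be lowered to $\delta$ by running the algorithm $O(\log(1/\delta))$ times with new bases and returning an output close to most of the others. If $n>m/2$, we apply the theorem to the empty modes. A single fermion is covered by appending one occupied and one empty mode.

\subsection{Main Ideas}

The state is described by its \emph{kernel matrix} $K$, a rank-$n$ projector on $\C^m$. In the basis $V$, the mean occupations of the modes are the diagonal entries of $F=VKV^\dagger$. These give fewer than $m$ independent numbers per basis, while $K$ has $2n(m-n)$ real parameters. So mean occupations cannot determine $K$ from fewer than $n$ bases, and we must use correlations between particles.

We begin with a rough estimate. The covariance between the occupations of modes $x\ne y$ is $-|F_{xy}|^2$. One basis therefore reveals the magnitudes of about $m^2$ linear functions of $K$. This is a phase retrieval problem, and a spectral method with $O(\log m)$ bases finds a projector $P$ with $\norm{P-K}_2$ a small constant. The states of $P$ and $K$ may still be nearly orthogonal, because $D=\frac12\norm{P-K}_F^2$ may be of order $n$.

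Next we would like to move $P$ along the gradient of the log-likelihood. When $D$ is large, the outcome distributions of $P$ and $K$ are too far apart for a linear approximation. Our remedy is to \emph{forget} $k$ randomly chosen particles from each outcome, with $k$ somewhat larger than $D$.

\begin{theorem}[Informal version of Theorem~\ref{thm:linear}]
Suppose that $\norm{P-K}_2$ and $D/k$ are small. After $k$ particles are forgotten, the outcome distributions of $K$ and $P$ in a random basis have $\chi^2$-divergence $O(D/k)$, and their likelihood ratio is nearly linear in $K-P$.
\end{theorem}

So the error can be cut by a constant factor in each round, with $k$ decreasing as $P$ improves. It remains to do a round with $O(1)$ bases. On average over bases, the Fisher information in each direction is of order $1/k$, but a single basis could concentrate its information in a few directions. We handle this with a statistic that conditions on all but $2k$ particles and examines pair correlations among $k$ of the rest. Its covariance is bounded in \emph{every} basis, and on average it captures a constant fraction of the Fisher information. After $O(\log m)$ rounds the estimate is so accurate that one last set of bases can be reused to reach any $\eps$.

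\subsection{Related Work}

O'Gorman \cite{OG} gave another polynomial-time learner for these states. Bittel, Mele, Eisert, and Leone \cite{BMEL} proved sharp trace distance bounds and learned all pure fermionic Gaussian states from $\tilde O(m^3/\eps^2)$ copies. The closest work to ours is by Christensen and Zhao \cite{CZ}, whose $O(mn^2\log m/\eps^2)$ copies are the best bound we know of for a time-efficient single-copy learner. They use the same Haar-random measurements as we do, studied earlier in \cite{Low,NEM}, and draw a new basis for every copy. The learners of \cite{AG,BMEL,CZ} all start from a linear estimate of the one-body correlations.

Without the requirement of efficiency, $\tilde O(m^2/\eps^2)$ copies suffice by a general result on states of bounded gate complexity \cite{ZLK}. Walter and Witteveen \cite{WW} and Chen et al.\ \cite{CFG} showed that the copy complexity of general fermionic Gaussian states is $\Theta(m^2/\eps^2)$, using a joint measurement of all copies. For mixed Gaussian states and single-copy measurements, Rubin \cite{Rub} showed that it is $\Theta(m^3/\eps^2)$.

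Bonet-Monroig, Babbush, and O'Brien \cite{BBO} studied how many settings are needed to measure the correlations of an arbitrary fermionic state. Settings can also be traded for ancillas \cite{TMHC}. Our savings come instead from the promise that the fermions do not interact.

\subsubsection{Phase Retrieval and Determinantal Point Processes}

For $n=1$ our problem is phase retrieval, and Voroninski \cite{Vor} showed that exact statistics in $O(1)$ Haar-random bases suffice. Kueng \cite{Kue} studied low-rank matrix recovery from few bases. The plan of a spectral start followed by local steps on fresh data comes from the phase retrieval literature \cite{NJS,CLS}. Our local steps are one-step estimators in the sense of Le Cam \cite{vdV}, with model expectations computed by simulation \cite{McF}.

The outcome in one basis is a determinantal point process. Urschel et al.\ \cite{UBMR} learn such processes from low-order moments, and Baraud \cite{Bar} estimates their distributions with covering arguments. We use a covering argument for row (c) only.

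\section{Preliminaries}

We write $\norm{\cdot}_2$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms, and $\ip XY=\mathrm{Re}\tr(X^\dagger Y)$. For a projector $P$, let $P^\perp=I-P$. For Hermitian $H$, let $\Top(H)$ be the projector onto its $n$ leading eigenvectors, with ties broken uniformly at random. Let $(n)_t=n!/(n-t)!$. To \emph{tilt} a distribution by a nonnegative function is to multiply its density by that function and renormalize. The notation $\tilde O$ hides powers of $\log(m/\eps)$. As in \cite{AG}, time counts arithmetic operations, and an eigendecomposition costs $O(m^3)$.

\begin{fact}[Matrix Bernstein inequality \cite{Tro}]\label{fact:bernstein}
Let $Q$ be a random $s\times s$ Hermitian matrix with $\norm Q_2\le b$ and $\norm{\E Q^2}_2\le v$. With probability at least $1-\tau$, the average of $R$ independent copies is within $O\big(\sqrt{v\log(2s/\tau)/R}+b\log(2s/\tau)/R\big)$ of $\E Q$ in spectral norm.
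\end{fact}

\begin{fact}\label{fact:haar}
Let $F$ be a Haar-random rank-$n$ projector on $\C^m$, with $2\le n\le m/2$, and let $x\ne y$. Put
\[
\mu=\E F_{xx}=\frac nm,\qquad \nu=\E|F_{xy}|^2=\frac{n(m-n)}{m(m^2-1)}\in\Big[\frac{\mu^2}{2n},\frac{\mu^2}{n}\Big].
\]
Then $\E|F_{xx}-\mu|=\Omega(\sqrt n/m)$ and $\Pr[F_{xx}>2\mu]\le2e^{-\Omega(n)}$. As $n\to\infty$, uniformly in $m$, the ratio $F_{xx}/\mu$ tends to $1$ in $L^2$, and $|F_{xy}|^2/\nu$ tends in law to an exponential variable of mean $1$.
\end{fact}

These are standard properties of the beta distribution. Indeed, $F_{xx}\sim\mathrm{Beta}(n,m-n)$, which is log-concave with variance $\mu(1-\mu)/(m+1)$. Also, $|F_{xy}|^2$ is $F_{xx}(1-F_{xx})$ times an independent $\mathrm{Beta}(1,m-2)$ variable.

\subsection{Non-Interacting Fermions}

Let $P$ be a rank-$n$ projector whose range has orthonormal basis $e_1,\dots,e_n$. Its state is the antisymmetric unit vector $\Psi_P=e_1\wedge\dots\wedge e_n\in(\C^m)^{\otimes n}$, defined up to phase. When $\Psi_P$ is measured in the basis $V$, all modes of a set $T$ are occupied with probability $\det(V_TPV_T^\dagger)$, where $V_T$ consists of the rows of $V$ indexed by $T$. With $F=VPV^\dagger$, the outcome $\xi\in\{0,1\}^m$ therefore satisfies
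\begin{equation}\label{eq:cov}
\E\xi_x=F_{xx},\qquad \Cov(\xi)=\diag(F_{xx})-M,\qquad\text{where } M_{xy}=|F_{xy}|^2 .
\end{equation}
As the entrywise product of $F$ and $\bar F$, the matrix $M$ is positive semidefinite and has rank at most $\ell=\min\{m,n^2\}$. Given the vectors $Ve_j$, an outcome can be sampled classically in $O(mn^2)$ time \cite{HKPV,AA}.

A \emph{level-$k$ record} is obtained by listing the occupied modes in random order and deleting the last $k$. Put $t=n-k$ and $W=V_T$. The record $T$ has probability
\[
p_V(T)=\det(WPW^\dagger)/(n)_t .
\]
Equivalently, it comes from measuring the first $t$ tensor factors of $\Psi_P$. The other $k$ factors are then in the non-interacting state whose kernel $P_{|T}$ projects onto $\operatorname{ran}P\cap\ker W$. To see this, choose $e_{t+1},\dots,e_n$ in that intersection. We ignore the null set of $V$ on which some record has probability zero.

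\subsection{Problem Setup}

The unknown state is $\Psi=\Psi_K$, and $P$ will denote an estimate of $K$. There are orthonormal vectors $e_1,\dots,e_n\in\operatorname{ran}P$ and $f_1,\dots,f_n\in\ker P$ such that the vectors $c_je_j+s_jf_j$ span $\operatorname{ran}K$. Here $c_j$ and $s_j$ are the cosines and sines of the principal angles. Define
\[
D=D(P)=\tfrac12\norm{K-P}_F^2=\sum_js_j^2,\qquad \Delta=P^\perp KP=\sum_jc_js_jf_je_j^\dagger .
\]
Then $\norm{K-P}_2=\max_js_j$, and
\begin{equation}\label{eq:angles}
d_{\rm tr}(\Psi_P,\Psi_K)^2=1-\prod_jc_j^2\le D,\qquad
\norm{K-P-\Delta-\Delta^\dagger}_F\le\norm{K-P}_2\sqrt{2D}.
\end{equation}

Let $\calT_P=\{B:B=P^\perp BP\}$, a space of real dimension $d=2n(m-n)$. For $B\in\calT_P$, let $P[B]$ project onto the span of the vectors $e_j+Be_j$. We write $\partial_B$ for the derivative along $P[sB]$ at $s=0$, so that $\partial_BP=B+B^\dagger$. The \emph{score} of a record is
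\[
G=G(V,T)=P^\perp W^\dagger(WPW^\dagger)^{-1}WP\in\calT_P .
\]
It satisfies $\partial_B\log p_V(T)=2\ip GB$, and hence has mean zero under $p_V$.

Define $q_V$ like $p_V$, with $K$ in place of $P$. We write $\E_{p_V}$ for an average over $T\sim p_V$ with $V$ fixed, and $\E_p$ or $\E_q$ when $V$ is also averaged over the Haar measure.

Finally, let $\calU_P\cong U(n)\times U(m-n)$ be the group of unitaries commuting with $P$. Its action on $\calT_P$ by conjugation is irreducible over the reals. So if the law of a random $X\in\calT_P$ is $\calU_P$-invariant, then
\begin{equation}\label{eq:iso}
\E\ip XB^2=\norm B_F^2\,\E\norm X_F^2/d\qquad\text{for all }B\in\calT_P .
\end{equation}

\section{Learning Algorithm}\label{sec:algorithm}

The algorithm has three phases. The first finds a rough estimate by averaging random matrices that we call \emph{votes}. The other two refine it using a statistic that we call the \emph{probe}. The absolute constants $C_0,C_1,k_0,a,\Lambda,\eta,L,\zeta,\beta$ are fixed in Section~\ref{sec:analysis}. Every basis that we draw is Haar-random and independent of everything else.

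\paragraph{One-mode votes.}
Draw a basis $V$ and measure $O(m)$ copies. Let $\hat F_x$ be the fraction of outcomes in which mode $x$ is occupied. The vote is $V^\dagger\diag(\sign(\hat F_x-\mu))V$.

\paragraph{Two-mode votes.}
Draw $O(\log m)$ bases. In each basis $V$, collect $O(m\ell\log m)$ pairs of outcomes $(\xi,\xi')$ and average the matrices
\begin{equation}\label{eq:Q}
Q=\diag(\xi)-\tfrac12(\xi-\xi')(\xi-\xi')^{\mathsf T}.
\end{equation}
Let $\hat M$ be the best rank-$\ell$ approximation of the average. Let $\calS_V$ be the following map on traceless Hermitian matrices: send $H$ to $VHV^\dagger$, keep the entries with $x\ne y$ and $\hat M_{xy}\ge\nu$, set the others to zero, and conjugate back.

Run $O(\log m)$ steps of power iteration on the average of the $\calS_V$, from a Gaussian start, to get $\hat H$ with $\norm{\hat H}_F=1$. Negate $\hat H$ if its inner product with the average of $O(1)$ new one-mode votes is negative. The vote is $\Top(\hat H)$.

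\paragraph{Probes.}
Fix $P$ and $1\le k\le n/2$. We define a function $h_0(V,T)\in\calT_P$ of a level-$k$ record. If $k\le k_0$, let $h_0=G$.

Otherwise put $r=2k$ and write $T=(T_0,x_1,\dots,x_k)$, so that $T_0$ is a level-$r$ record. Let $F=VP_{|T_0}V^\dagger$, viewed as a rank-$r$ projector on the $m'=m-n+r$ modes outside $T_0$. Almost surely it has no zero entry. Put $\pi_x=F_{xx}/r$. For a real symmetric function $\phi(x,y)$, define
\begin{equation}\label{eq:center}
\bar\phi(x)=\sum_y\pi_y\phi(x,y),\qquad
\tilde\phi(x,y)=\phi(x,y)-\bar\phi(x)-\bar\phi(y)+\sum_z\pi_z\bar\phi(z).
\end{equation}
For $B\in\calT_P$, let
\[
\phi_B(x,y)=\frac{\partial_B|F_{xy}|}{\sqrt{\pi_x\pi_y}},\qquad
U_B=\sum_{i\ne j}\tilde\phi_B(x_i,x_j),\qquad
\ip{h_0}B=-\frac{U_B-\E_p[U_B\mid V,T_0]}{r\sqrt{2C_0}} .
\]
The last expression is real-linear in $B$, so it defines $h_0$.

In both cases, the \emph{level-$k$ probe at $P$} is $h=h_0\cdot\mathbf 1[\norm{h_0}_F^2\le\Lambda d]$.

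\paragraph{Schedule.}
Put $\kappa=1-a/2$ and $\lambda_j=\min\{\kappa^{-j/2},\log_2n\}$, and let
\[
D_j=\zeta^2n\kappa^j,\qquad k_j=\max\{1,\lfloor n\kappa^j\lambda_j/2\rfloor\},\qquad R_j=\lceil 2dk_j/(aD_j)\rceil .
\]
Note that $k_j\le n/2$. Let $j_*$ be the first $j\ge0$ with $D_j\le\frac1{100}\max\{\eps^2,\beta^2/d\}$.

\begin{framed}
\noindent\textbf{Algorithm 1: Tomography from few bases}

\smallskip\noindent\textbf{Input:} copies of $\Psi_K$ and an accuracy $\eps$.

\noindent\textbf{Output:} a rank-$n$ projector.
\begin{enumerate}
\item Average $O(n/\zeta^2)$ one-mode votes, or else $O(1/\zeta^2)$ two-mode votes. Apply $\Top$ to get $P_0$.
\item For $j=0,\dots,j_*-1$:
\begin{enumerate}
\item Draw $L$ bases. In each, collect $R_j$ level-$k_j$ records of $\Psi_K$, and classically simulate $R_j$ such records of $\Psi_{P_j}$.
\item Let $g$ be the average of the level-$k_j$ probe at $P_j$ over the measured records, minus its average over the simulated ones. Put $B=\frac12\sqrt{k_j}\,g$ and $H=P_j+B+B^\dagger$.
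\item Clip the eigenvalues of $H-P_0$ to $[-\eta,\eta]$, add $P_0$ back, and apply $\Top$ to get $P_{j+1}$.
\end{enumerate}
\item Put $P=P_{j_*}$. If $\eps^2\ge\beta^2/d$, return $P$. Otherwise, let $h$ be the level-$1$ probe at $P$.
\begin{enumerate}
\item Draw $L'=O(\log m)$ bases and collect $R'=\lceil O(d/(L'\eps^2))\rceil$ level-$1$ records of $\Psi_K$ in each. Let $\hat f_*$ be the average of $h$ over them.
\item Start from $B=0$ and repeat $O(\log(1/\eps))$ times. Simulate $R'$ records of $\Psi_{P[B]}$ in each of the same bases, and let $\hat f$ be the average of $h$ over them. Replace $B$ by the point nearest to $B+\frac12(\hat f_*-\hat f)$ in the ball $\mathcal B=\{B\in\calT_P:\norm B_F\le2\beta/\sqrt d\}$.
\item Return $P[B]$.
\end{enumerate}
\end{enumerate}
\end{framed}

No basis or sample size depends on the data, so all measurements can be made at the outset. Row (b) of Theorem~\ref{thm:main} uses one-mode votes, at a cost of $O(n)$ bases and $O(mn)$ copies. Rows (a) and (c) do the same if $n<C_1\log m$, and otherwise use two-mode votes. These cost $O(\log m)$ bases and $O(m\ell\log^2m)$ copies. For (c), we instead compute $\hat M$ by the search in Lemma~\ref{lem:M}, which lowers the cost to $O(mn\log^2m)$ copies.

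The second phase has $j_*=O(\log m)$ rounds. Only $O(\log n)$ of them have $k_j>1$, and in those $R_j=O(d\log n)$. The other $R_j$ sum geometrically to $O(d/\eps^2)$. So the last two phases use $O(\log m)$ bases and $O(mn/\eps^2+mn\log^2n)$ copies.

For the running time, store elements of $\calT_P$ as $m\times n$ matrices. A simulated record or a score then costs $O(mn^2)$, and we need $\tilde O(mn/\eps^2)$ of each. The probe for $k>k_0$ is evaluated $\tilde O(mn)$ times. It has the form $\ip{h_0}B=\tr(E\,\partial_BF)$, with $E$ computable from $F$ and the record in $O(m^2)$ time. With $W=V_{T_0}$, we have
\[
\partial_BP_{|T_0}=B'+B'^\dagger,\qquad B'=\big(I-PW^\dagger(WPW^\dagger)^{-1}W\big)BP_{|T_0},
\]
so each evaluation costs $O(m^2n)$. For rows (a) and (b), everything else costs $\tilde O(m^3n)$. This gives the stated times.

\section{Error Analysis}\label{sec:analysis}

We first show that the law of a record is nearly linear in $\Delta$, and then that the probe detects this linear term. Next we analyze the votes. Finally, we combine these results to prove Theorem~\ref{thm:main}.

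\subsection{Forgetting Particles Linearizes the Likelihood}

Fix $P$ and a level $1\le k\le n-1$. Put $t=n-k$ and $w=\frac{t}{n(k+1)}\le\frac1{k+1}$.

Both $G$ and the ratio $q/p=q_V(T)/p_V(T)$ depend only on the row space of $W$. A $t\times m$ standard complex Gaussian matrix is the product of an invertible $t\times t$ matrix and an independent matrix with Haar-random orthonormal rows. So in this subsection we may take $W$ to be Gaussian, tilted by $\det(WPW^\dagger)$ under $p$ and by $\det(WKW^\dagger)$ under $q$.

Extend the $f_j$ to an orthonormal basis of $\ker P$. Let $X$ and $Z$ have columns $X_j=We_j$ and $Z_j=Wf_j$, and let $Y$ have columns $c_jX_j+s_jZ_j$ for $j\le n$. The two tilts are then $\det(XX^\dagger)$ and $\det(YY^\dagger)$, and each has Gaussian mean $(n)_t$. Before tilting, Gram--Schmidt on the rows of $X$ gives
\begin{equation}\label{eq:bartlett}
\det(XX^\dagger)=\gamma_n\gamma_{n-1}\cdots\gamma_{k+1},
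\end{equation}
with independent gamma variables $\gamma_i$ of shape $i$. The product of the first $j$ factors is the leading $j\times j$ principal minor of $XX^\dagger$. Tilting by $\gamma_i$ raises its shape by one, which raises $\E\log\gamma_i$ by $1/i$.

We need three moment computations.

\begin{lemma}\label{lem:fisher}
$\E_p\ip GB^2=\frac w2\norm B_F^2$ for all $B\in\calT_P$, and $\E_p\norm G_F^4\le d^2w^2$.
\end{lemma}
\begin{proof}
We have $\norm G_F^2=\tr(Z^\dagger(XX^\dagger)^{-1}Z)$. Under $p$, the matrix $Z$ is standard Gaussian and independent of $X$. So, given $X$, this quadratic form has mean $(m-n)\tr(XX^\dagger)^{-1}$, and its second moment is at most twice its squared mean.

By \eqref{eq:bartlett}, each diagonal entry of $(XX^\dagger)^{-1}$ is distributed under $p$ as $1/\gamma_{k+2}$. This has mean $\frac1{k+1}$ and second moment $\frac1{k(k+1)}\le\frac2{(k+1)^2}$. Hence $\E_p\norm G_F^2=dw/2$ and $\E_p\norm G_F^4\le4(dw/2)^2$. Now apply \eqref{eq:iso}.
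\end{proof}

\begin{lemma}\label{lem:drift}
$\E_q\ip G\Delta\ge w(1-D/k)\norm\Delta_F^2$.
\end{lemma}
\begin{proof}
We compute $\mathcal L=\E_q\log\det(XX^\dagger)$ and then differentiate. Expand $\det(YY^\dagger)$ by Cauchy--Binet and multilinearity. The cross terms vanish when we average over $Z$, leaving
\[
\E_Z\det(YY^\dagger)=\sum_{|S|=t}\ \sum_{J\subseteq S}\ \prod_{i\in J}c_i^2\prod_{i\in S\setminus J}s_i^2\cdot(t-|J|)!\,\det(X_J^\dagger X_J),
\]
where $X_J$ consists of the columns in $J$. Each factor $(t-|J|)!\det(X_J^\dagger X_J)$ has Gaussian mean $t!$. Thus, under $q$, the matrix $X$ can be generated as follows. Choose a uniform $t$-subset $S\subseteq\{1,\dots,n\}$, keep each $i\in S$ with probability $c_i^2$ to form $J$, and tilt the Gaussian law by $\det(X_J^\dagger X_J)$.

Suppose $|J|=j$. By symmetry among columns, the mean of $\log\det(XX^\dagger)$ is unchanged if we tilt instead by the sum of all $j\times j$ principal minors of $X^\dagger X$. That sum equals the corresponding sum for $XX^\dagger$. By symmetry among rows, we may then tilt by the leading minor of $XX^\dagger$ alone. So \eqref{eq:bartlett} gives
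\[
\mathcal L=\text{const}+\E\sum_{i=0}^{|J|-1}\frac1{n-i},
\]
where the constant does not depend on the angles. This is affine in each $c_l^2$. Given $l\in S$, let $b$ count the other elements of $S\setminus J$, so that $\E b\le D$. By Jensen's inequality,
\[
\frac{\partial\mathcal L}{\partial(c_l^2)}=\frac tn\,\E\frac1{k+1+b}\ge\frac{t}{n(k+1+D)}\ge w(1-D/k).
\]

Moving $P$ in the direction $B=f_le_l^\dagger$ decreases the $l$th angle at unit speed, so $\partial_Bc_l^2=2c_ls_l$. Also $\partial_B\mathcal L=2\E_q\ip GB$. To justify differentiating under the expectation, note that the untilted second moment of the score is $(m-n)t/k$ for every $P$, and the tilt has all moments. The difference quotients are therefore uniformly integrable. We conclude that $\E_q\ip G{f_le_l^\dagger}\ge w(1-D/k)c_ls_l$. Multiply by $c_ls_l$ and sum over $l$.
\end{proof}

\begin{lemma}\label{lem:chi}
$\chi^2:=\E_p(q/p-1)^2\le2wD+2D^2/k^2$.
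\end{lemma}
\begin{proof}
Up to a factor independent of the angles, $1+\chi^2$ is the Gaussian mean of $\det(YY^\dagger)^2/\det(XX^\dagger)$. Evaluating $\int_{\C^t}e^{-\norm{z^\dagger X}^2}dz$ in polar coordinates shows that $1/\det(XX^\dagger)$ is the mean of $\norm{z^\dagger X}^{-2t}$ over unit vectors $z$. The law of $(X,Y)$ is invariant under left multiplication by unitaries, so we may fix $z$ to be the first coordinate vector.

Let $u$ and $v$ be the first rows of $X$ and $Y$. The other rows of $Y$ are independent standard Gaussian vectors, so $\E[\det(YY^\dagger)^2\mid u,v]$ is a constant times $\norm v^4$. Therefore $1+\chi^2$ is proportional to $\E'\norm v^4$, where $\E'$ denotes the Gaussian law tilted by $\norm u^{-2t}$.

Under this tilt, $u$ has a uniform direction and $\norm u^2$ is gamma of shape $k$. Hence
\[
\E'|u_i|^2=\frac kn,\qquad \E'|u_i|^2|u_j|^2=\frac{k(k+1)}{n(n+1)}(1+\delta_{ij}).
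\]
Given $u$, the $v_j$ are independent Gaussians with means $c_ju_j$ and variances $s_j^2$, so
\[
\E'[\norm v^4\mid u]=\Big(\norm u^2+D-\sum_js_j^2|u_j|^2\Big)^2+\sum_j\big(s_j^4+2c_j^2s_j^2|u_j|^2\big).
\]
Averaging over $u$ gives
\[
\E'\norm v^4=k(k+1)+\frac{2kt}nD+\frac{t(t+1)}{n(n+1)}\Big(D^2+\sum_js_j^4\Big).
\]
Since $\chi^2=0$ when $D=0$, this equals $k(k+1)(1+\chi^2)$. Finally, $\sum_js_j^4\le D^2$.
\end{proof}

The leading terms of these three expressions cancel, which gives the following theorem.

\begin{theorem}\label{thm:linear}
Write $q/p=1+2\ip G\Delta+\rho$. Then
\[
\E_p\rho^2\le\frac Dk\Big(2\norm{K-P}_2^2+\frac{6D}k\Big).
\]
\end{theorem}
\begin{proof}
Since $\E_pG=0$ and $\norm\Delta_F^2\le D$, Lemmas~\ref{lem:fisher}--\ref{lem:chi} give
\[
\E_p\rho^2=\chi^2-4\E_q\ip G\Delta+4\E_p\ip G\Delta^2
\le2w(D-\norm\Delta_F^2)+\frac{2D^2}{k^2}+\frac{4wD^2}k .
\]
Now use $w\le1/k$ and $D-\norm\Delta_F^2=\sum_js_j^4\le\norm{K-P}_2^2D$.
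\end{proof}

\subsection{Pair Correlations Suffice}

We need two lemmas to bound the covariance of the probe in a fixed basis. The first splits the quantum Fisher information between a record and the unmeasured particles. It refines the Braunstein--Caves inequality \cite{BC} in our setting.

\begin{lemma}\label{lem:split}
At every level, for almost every $V$ and all $B\in\calT_P$,
\[
\E_{p_V}\Big[|\tr(G^\dagger B)|^2+\tfrac12\norm{\partial_BP_{|T}}_F^2\Big]=\norm B_F^2 .
\]
\end{lemma}
\begin{proof}
The vector $\partial_B\Psi_P=\sum_je_1\wedge\dots\wedge Be_j\wedge\dots\wedge e_n$ is complex-linear in $B$ and has norm $\norm B_F$. Let $\psi_T$ be the unnormalized state left by the record $T$. Then $\norm{\psi_T}^2=p_V(T)$ and $\sum_T\norm{\partial_B\psi_T}^2=\norm B_F^2$.

The number $\psi_T^\dagger\partial_B\psi_T$ is complex-linear in $B$ and has real part $p_V(T)\ip GB$. It therefore equals $p_V(T)\tr(G^\dagger B)$. So the component of $\partial_B\psi_T$ along $\psi_T$ has squared norm $p_V(T)|\tr(G^\dagger B)|^2$. The squared norm of the orthogonal component is $p_V(T)$ times the squared speed of the normalized state in trace distance. By the equality in \eqref{eq:angles}, that squared speed is $\frac12\norm{\partial_BP_{|T}}_F^2$.
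\end{proof}

The second lemma says that a centered pair statistic of fermions obeys the same variance bound, up to a constant, as one of independent particles.

\begin{lemma}\label{lem:pairs}
There is an absolute constant $C_0$ with the following property. Let $F$ be a projector of rank $r\ge4$, and let $(x_1,\dots,x_s)$ be a record of $\Psi_F$ in the standard basis, of any length $s\le r$. For a real symmetric $\phi$, define $\tilde\phi$ by \eqref{eq:center}, and put $\norm\phi_\pi^2=\sum_{x,y}\pi_x\pi_y\phi(x,y)^2$. Then
\[
\Var\sum_{i\ne j}\tilde\phi(x_i,x_j)\le C_0r^2\norm\phi_\pi^2 .
\]
\end{lemma}
\begin{proof}
Centering is an orthogonal projection, so it is enough to prove the bound $C_0r^2$ when $\norm{\tilde\phi}_\pi=1$. Discard modes with $\pi_x=0$, and put $\Gamma_{xy}=F_{xy}/\sqrt{F_{xx}F_{yy}}$. Then $|\Gamma_{xy}|\le1$, and $F^2=F$ gives
\begin{equation}\label{eq:row}
\sum_y\pi_y|\Gamma_{xy}|^2=1/r\qquad\text{for every }x.
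\end{equation}
Abbreviate $\Gamma_{x_ix_j}$ to $\Gamma_{ij}$ and $\tilde\phi(x_i,x_j)$ to $\tilde\phi_{ij}$. For $j\le4$, the density of $j$ entries of the record with respect to $\pi^{\otimes j}$ is
\[
b_j\det(\Gamma_{il})_{i,l\le j}=b_j\sum_{\sigma\in S_j}\sign(\sigma)\prod_i\Gamma_{i\sigma(i)},\qquad b_j=r^j/(r)_j=1+O(1/r).
\]
All integrals and $L^2$ norms below are with respect to $\pi^{\otimes j}$. A permutation contributes zero if it fixes an index that occurs in only one factor $\tilde\phi$, because $\tilde\phi$ is centered. In particular, $\E\tilde\phi_{12}=-b_2z$, where $z=\int\tilde\phi_{12}|\Gamma_{12}|^2$ satisfies $z^2\le1/r$. We bound the covariance of two summands according to how many indices they share.

\emph{Two shared indices.} The covariance is at most $\E\tilde\phi_{12}^2\le b_2$.

\emph{One shared index.} In $\E\tilde\phi_{12}\tilde\phi_{13}$, only permutations moving both $2$ and $3$ contribute. By \eqref{eq:row}, the functions $\tilde\phi_{12}\Gamma_{3\sigma(3)}$ and $\tilde\phi_{13}\Gamma_{2\sigma(2)}$ have $L^2$ norm $r^{-1/2}$. Cauchy--Schwarz bounds the covariance from above by $6b_3/r$.

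\emph{No shared index.} In $\E\tilde\phi_{12}\tilde\phi_{34}$, only the nine derangements contribute. The permutation $(12)(34)$ contributes $b_4z^2$. None of the other eight contains the cycle $(12)$ or $(34)$. For these, two applications of \eqref{eq:row} show that $\tilde\phi_{12}\Gamma_{3\sigma(3)}\Gamma_{4\sigma(4)}$ and $\tilde\phi_{34}\Gamma_{1\sigma(1)}\Gamma_{2\sigma(2)}$ have $L^2$ norm $1/r$. So the covariance is at most $(b_4-b_2^2)z^2+8b_4/r^2=O(1/r^2)$.

The three cases occur $O(r^2)$, $O(r^3)$, and $O(r^4)$ times, respectively.
\end{proof}

\begin{theorem}\label{thm:probe}
There are absolute constants $k_0\ge1$, $a\in(0,1/2)$, and $\Lambda$ such that, for $1\le k\le n/2$, the level-$k$ probe $h$ has the following properties.
\begin{enumerate}
\item[(i)] For almost every $V$ and all $B\in\calT_P$, we have $\E_{p_V}\ip hB^2\le\norm B_F^2$.
\item[(ii)] There is $\alpha\in[a,1]$ such that $\E_p[h\ip GB]=\alpha B/\sqrt k$ for all $B\in\calT_P$.
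\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove (i) for $h_0$. For $k\le k_0$, it follows from Lemma~\ref{lem:split}. For $k>k_0$, write $\dot F=\partial_BF$. Then $\norm{\phi_B}_\pi^2=\sum_{x,y}(\partial_B|F_{xy}|)^2\le\norm{\dot F}_F^2$. Lemma~\ref{lem:pairs}, applied given $T_0$, and Lemma~\ref{lem:split} at level $r$ give $\E_{p_V}\ip{h_0}B^2\le\frac12\E_{p_V}\norm{\dot F}_F^2\le\norm B_F^2$.

For (ii), we first show that $k_0$ and $a$ can be chosen so that
\begin{equation}\label{eq:signal}
\E_p\ip{h_0}B\ip GB\ge2a\norm B_F^2/\sqrt k .
\end{equation}
Let $k>k_0$. Given $V$ and $T_0$, the statistic $h_0$ has mean zero, and each pair $(x_i,x_j)$ has law $(F_{xx}F_{yy}-|F_{xy}|^2)/(r)_2$. Also $\sum_{x,y}\tilde\phi_B(x,y)\,\partial_B(F_{xx}F_{yy})=0$ by centering. Since $2\ip GB$ is the derivative of the log-likelihood,
\begin{equation}\label{eq:Sigma}
2\,\E_p\big[\ip{h_0}B\ip GB\bigm|V,T_0\big]=\frac{(k)_2}{(r)_2}\cdot\frac{\Sigma}{r\sqrt{2C_0}},\qquad
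\Sigma=\sum_{x,y}\tilde\phi_B(x,y)\,\partial_B|F_{xy}|^2 .
\end{equation}
We have $\sum_y\partial_B|F_{xy}|^2=\dot F_{xx}$ and $\tr\dot F=0$. With $\Gamma$ as in Lemma~\ref{lem:pairs}, it follows that
\begin{align*}
\Sigma&=2r\sum_{x,y}|\Gamma_{xy}|(\partial_B|F_{xy}|)^2-2\sum_x\bar\phi_B(x)\dot F_{xx}\\
&\ge2r\sum_{x\ne y}|\Gamma_{xy}|(\partial_B|F_{xy}|)^2-2\norm{\dot F}_F\Big(\sum_x\dot F_{xx}^2/\pi_x\Big)^{1/2}.
\end{align*}

Now condition only on $T_0$ and $V_{T_0}$. The other rows of $V$ are a Haar-random completion. So $\norm{\dot F}_F$ is fixed, $F$ is a Haar-random rank-$r$ projector on $\C^{m'}$ with $r\le m'/2$, and the law of $\dot F$ given $F$ is $\calU_F$-invariant. By \eqref{eq:iso}, every Hermitian $E$ satisfies
\[
\E\big[(\tr E\dot F)^2\bigm|F\big]=\norm{\dot F}_F^2\,\frac{\norm{F^\perp EF}_F^2}{r(m'-r)} .
\]
For $E=|x\rangle\langle x|$, the numerator is $F_{xx}(1-F_{xx})$, and hence $\E\sum_x\dot F_{xx}^2/\pi_x=\norm{\dot F}_F^2$. For $E=\omega|x\rangle\langle y|+\bar\omega|y\rangle\langle x|$ with $\omega=F_{xy}/|F_{xy}|$, we have $\tr E\dot F=2\partial_B|F_{xy}|$. In this case the numerator is
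\[
A_{xy}=F_{xx}+F_{yy}-2F_{xx}F_{yy}-2|F_{xy}|^2\ge0 .
\]
Therefore
\[
\E\Sigma\ge\norm{\dot F}_F^2\Big(\frac1{2(m'-r)}\sum_{x\ne y}\E\big[|\Gamma_{xy}|A_{xy}\big]-2\Big).
\]
Apply Fact~\ref{fact:haar} with parameters $(r,m')$. For large $r$, with probability at least $1/5$, both $F_{xx}$ and $F_{yy}$ are within one percent of $r/m'$, and $|F_{xy}|^2$ is between its mean and twice its mean. On this event, $|\Gamma_{xy}|\ge1/(2\sqrt r)$ and $A_{xy}\ge r/(2m')$. Thus $\E\Sigma\ge(\sqrt r/40-2)\norm{\dot F}_F^2$. We fix $k_0$ large enough that this holds and $\sqrt r/40-2\ge\sqrt r/80$.

Lemmas~\ref{lem:fisher} and \ref{lem:split} at level $r$ give $\E_p\norm{\dot F}_F^2\ge2(1-\frac1{r+1})\norm B_F^2$; this is immediate if $r=n$. Since $(k)_2/(r)_2\ge1/6$, equation \eqref{eq:Sigma} now yields \eqref{eq:signal} for some $a>0$. For $k\le k_0$, the left side of \eqref{eq:signal} is $\frac w2\norm B_F^2\ge\norm B_F^2/(4k_0+4)$, so it is enough to decrease $a$.

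Summing \eqref{eq:signal} over an orthonormal basis gives $\E_p\ip{h_0}G\ge2ad/\sqrt k$. Take $\Lambda=a^{-4}$. Since $\E_p\norm{h_0}_F^2\le d$, we have $h\ne h_0$ with probability at most $a^4$. By H\"older's inequality and Lemma~\ref{lem:fisher},
\[
|\E_p\ip{h-h_0}G|\le\sqrt d\cdot\sqrt{dw}\cdot a\le ad/\sqrt k .
\]
So the map $B\mapsto\E_p[h\ip GB]$ has real trace at least $ad/\sqrt k$. Its trace is at most $d/\sqrt k$ by Cauchy--Schwarz.

It remains to see that this map is a real scalar. Replacing $V$ by $VU^\dagger$, for $U\in\calU_P$, conjugates both $h$ and $G$ by $U$. So the map commutes with $\calU_P$. The element $P+iP^\perp$ acts as multiplication by $i$, and Schur's lemma shows that the map is a complex scalar. We may assume that $P$ is real, and then replacing $V$ by $\bar V$ takes the complex conjugates of $h$ and $G$. Hence the scalar is real.
\end{proof}

\subsection{The Initial Estimate}

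We start with a form of the Davis--Kahan bound.

\begin{lemma}\label{lem:round}
Let $H$ be Hermitian with $\norm{H-K}_2\le\theta<1/2$, and let $P=\Top(H)$. Then $\norm{P-K}_2\le2\theta$ and $\norm{P-K}_F\le\norm{H-K}_F/(1-\theta)$.
\end{lemma}
\begin{proof}
Weyl's inequality gives $\norm{H-P}_2\le\theta$, which proves the first claim. Moreover, $K^\perp(H-K)P=K^\perp PH$ and $K(H-K)P^\perp=KP^\perp(H-I)$. These orthogonal blocks of $H-K$ have Frobenius norms at least $(1-\theta)\norm{K^\perp P}_F$ and $(1-\theta)\norm{KP^\perp}_F$. Finally, $\norm{K^\perp P}_F^2+\norm{KP^\perp}_F^2=\norm{P-K}_F^2$.
\end{proof}

A vote $H$ of either kind has $\norm H_2\le1$. Its law is $\calU_K$-invariant, since replacing every basis $V$ by $VU^\dagger$ preserves the outcome probabilities and conjugates $H$ by $U\in\calU_K$. Hence $\E H=\gamma K+\gamma'I$ for real $\gamma,\gamma'$. We call $\gamma$ the \emph{gap} of the vote.

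\begin{lemma}\label{lem:average}
Let $\bar H$ be the average of $s=O(1/(\gamma\zeta)^2)$ independent votes with gap $\gamma>0$. Then $\norm{\Top(\bar H)-K}_2\le\zeta$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
By Markov's inequality and Lemma~\ref{lem:round}, applied to $(\bar H-\gamma'I)/\gamma$, it suffices to show that $\E\norm{\bar H-\E H}_2=O(s^{-1/2})$. We may replace each vote $H_i$ by $U_iH_iU_i^\dagger$, with independent Haar-random $U_i\in\calU_K$. Given $H_i$, its mean is a combination of $K$ and $K^\perp$ with coefficients in $[-1,1]$. The averages of these coefficients fluctuate by $O(s^{-1/2})$.

Now condition on the $H_i$, and consider one block with respect to $\operatorname{ran}K\oplus\ker K$. Let $b$ be its larger dimension. Fix unit test vectors $u,v$ for this block, with $u=v$ if it is diagonal. By concentration on the sphere \cite{Ver}, the centered variable $\mathrm{Re}\,u^\dagger U_iH_iU_i^\dagger v$ is subgaussian with variance parameter $O(1/b)$. (For an off-diagonal block, first condition on the rotation of the smaller space.) The average has parameter $O(1/(bs))$. Maximizing over a net of $e^{O(b)}$ test vectors bounds the expected norm of the centered block by $O(s^{-1/2})$.
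\end{proof}

\begin{lemma}\label{lem:one}
A one-mode vote has gap $\Omega(1/\sqrt n)$.
\end{lemma}
\begin{proof}
Let $K_0=K-\mu I$ and $F=VKV^\dagger$. Then $\E\tr(K_0H)=\gamma n(1-\mu)$, while
\[
\tr(K_0H)=\sum_x(F_{xx}-\mu)\sign(\hat F_x-\mu)\ge\sum_x\big(|F_{xx}-\mu|-2|\hat F_x-F_{xx}|\big).
\]
With $R$ copies, Fact~\ref{fact:haar} shows that the right side has mean at least $\Omega(\sqrt n)-2m\sqrt{\mu/R}$. This is $\Omega(\sqrt n)$ when $R$ is a large multiple of $m$.
\end{proof}

For two-mode votes, we first check the estimate of $M_{xy}=|F_{xy}|^2$, where $F=VKV^\dagger$.

\begin{lemma}\label{lem:M}
Fix a constant $\tau>0$. If $n\ge C_1\log m$ for a large enough $C_1$, then with probability at least $1-\tau$,
\[
\sum_{x\ne y}(\hat M_{xy}-M_{xy})^2\le\tau^2\mu^2 .
\]
An exhaustive search finds a symmetric $\hat M$ with the same guarantee from $O(mn\log m)$ outcomes.
\end{lemma}
\begin{proof}
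Let $\mathcal F$ be the set of rank-$n$ projectors whose diagonal entries are at most $2\mu$. By Fact~\ref{fact:haar}, $F\in\mathcal F$ with probability at least $1-\tau/2$. Assume this, so that $\norm{\Cov(\xi)}_2\le2\mu$ by \eqref{eq:cov}.

The matrix $Q$ of \eqref{eq:Q} has mean $M$ and norm at most $n$. Also, $\E Q^2\preceq2\diag(F_{xx})+2n\Cov(\xi)\preceq8n\mu I$. By Fact~\ref{fact:bernstein}, the average of $O(m\ell\log m)$ such matrices is within $\tau\mu/\sqrt{8\ell}$ of $M$ in spectral norm, with probability at least $1-\tau/2$. Truncating to rank $\ell$ at most doubles this error, and $\hat M-M$ has rank at most $2\ell$. This proves the first claim.

For the second, let $\theta$ be a small constant. The set $\mathcal F$ has a $\theta$-net in Frobenius norm of size $e^{O(mn\log m)}$, as one sees by covering the $m\times n$ column-orthonormal matrices. By \eqref{eq:angles}, some net point has an outcome distribution within $\theta$ of the true one in total variation. Given a list of $s$ distributions containing such a point, minimum-distance selection finds one within $4\theta$, with probability $1-\tau/2$, from $O(\log(s/\tau)/\theta^2)$ samples \cite[Chapter 6]{DL}. Let $F'\in\mathcal F$ be the selected point, and put $\hat M_{xy}=|F'_{xy}|^2$.

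Let $\phi$ be real symmetric with zero diagonal and $\norm\phi_F=1$. We claim that $\Var\ip\phi Q=O(\mu^2)$ under every kernel in $\mathcal F$. With $u=\xi-\E\xi$ and $u'=\xi'-\E\xi'$,
\[
\ip\phi Q=u^{\mathsf T}\phi u'-\tfrac12u^{\mathsf T}\phi u-\tfrac12u'^{\mathsf T}\phi u'.
\]
The first term has variance at most $4\mu^2$. If $x_1,\dots,x_n$ are the occupied modes of $\xi$, then
\[
u^{\mathsf T}\phi u=\sum_{i\ne j}\tilde\phi(x_i,x_j)-2\sum_x\bar\phi(x)\xi_x+\text{const}.
\]
Here $\norm\phi_\pi\le2\mu/n$. The first sum has variance $O(\mu^2)$ by Lemma~\ref{lem:pairs}, and the second has variance at most $n\norm\phi_\pi^2$ by \eqref{eq:cov}. This proves the claim.

The laws of $Q$ under $F$ and $F'$ have a common part of mass at least $1-8\theta$. By Cauchy--Schwarz, restricting either law to this part moves the mean of $\ip\phi Q$ by $O(\sqrt\theta\mu)$. Hence $\ip\phi{\hat M-M}=O(\sqrt\theta\mu)$ for every $\phi$, and we take $\theta$ small.
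\end{proof}

\begin{theorem}\label{thm:two}
If $n\ge C_1\log m$ for a large enough absolute constant $C_1$, then a two-mode vote has gap at least $0.9$, with either choice of $\hat M$.
\end{theorem}
\begin{proof}
Each $\calS_V$ is an orthogonal projector, and $\E\calS_V$ commutes with $\calU_K$. The traceless Hermitian matrices split into four inequivalent irreducible subspaces under $\calU_K$, so $\E\calS_V$ is a scalar on each. For such a subspace with orthonormal basis $\{E_i\}$, the sum $\sum_i|(VE_iV^\dagger)_{xy}|^2$ is the squared norm of the projection of $V^\dagger|x\rangle\langle y|V$ onto its complex span. For $x\ne y$, this gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
Subspace & Dimension & $\sum_i|(VE_iV^\dagger)_{xy}|^2$\\ \hline
multiples of $K_0=K-\mu I$ & $1$ & $M_{xy}/(n(1-\mu))$\\
traceless on $\operatorname{ran}K$ & $n^2-1$ & $F_{xx}F_{yy}-M_{xy}/n$\\
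traceless on $\ker K$ & $(m-n)^2-1$ & $(1-F_{xx})(1-F_{yy})-M_{xy}/(m-n)$\\
off-diagonal blocks & $2n(m-n)$ & $F_{xx}(1-F_{yy})+F_{yy}(1-F_{xx})$
\end{tabular}
\end{center}
Let $(x,y)$ be a uniformly random pair of distinct modes. Let $Z$ be the entry in the last column, multiplied by $m(m-1)$ and divided by the dimension. Taking the trace over the subspace shows that its eigenvalue is $\E\big[Z\cdot\mathbf 1[\hat M_{xy}\ge\nu]\big]$.

Let $\tau\to0$ and $C_1\to\infty$ in Lemma~\ref{lem:M}, so that $n\to\infty$. Since $\nu\ge\mu/(2m)$, we have $(\hat M_{xy}-M_{xy})/\nu\to0$ in probability. In the last three rows, Fact~\ref{fact:haar} gives $Z\to1$ in $L^1$, so the eigenvalues tend to $\int_1^\infty e^{-z}dz=1/e$. In the first row, $Z=\frac m{m+1}M_{xy}/\nu$. This is uniformly integrable, since its law and its mean both converge. That eigenvalue therefore tends to $\int_1^\infty ze^{-z}dz=2/e$. Fix $\tau$ and $C_1$ so that it exceeds the other three by at least $1/4$.

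By Fact~\ref{fact:bernstein}, the average of $O(\log m)$ maps $\calS_V$ is within any desired constant of its mean in operator norm, with probability $0.999$. It is then positive semidefinite with a constant spectral gap. So, with probability at least $0.995$, power iteration returns $\hat H$ within $0.01$ of $\pm K_0/\norm{K_0}_F$.

To see that the sign is found, let $H'$ be a new one-mode vote. By Lemma~\ref{lem:one}, $\E\ip{\hat H}{H'}$ has the sign of $\ip{\hat H}{K_0}$ and magnitude $\Omega(\norm{K_0}_F/\sqrt n)=\Omega(1)$. Since $\hat H$ is traceless,
\[
\E\ip{\hat H}{H'}^2\le m\sum_x\E(V\hat HV^\dagger)_{xx}^2=\frac m{m+1}.
\]
By Chebyshev's inequality, $O(1)$ such votes give the correct sign with probability $0.995$.

The vote $H=\Top(\hat H)$ is a rank-$n$ projector nearest to $\norm{K_0}_F\hat H+\mu I$. So $\norm{H-K}_F\le0.02\sqrt n$ with probability at least $0.99$, which gives $\E D(H)\le0.02n$. The gap is $1-\E D(H)/n-\E D(H)/(m-n)\ge0.9$.
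\end{proof}

\subsection{Completing the Analysis}

We now show that a constant number of bases reduces the error by a constant factor.

\begin{lemma}\label{lem:step}
There are absolute constants $\eta>0$ and $L$ with the following property. Suppose that $\norm{P_0-K}_2\le\eta$, $\norm{P_j-K}_2\le4\eta$, and $D(P_j)\le\eta^2k_j$. Then $\norm{P_{j+1}-K}_2\le4\eta$, and over the randomness of round $j$,
\[
\E D(P_{j+1})\le(1-a)D(P_j)+dk_j/R_j .
\]
\end{lemma}
\begin{proof}
Drop the index $j$ from $P_j,k_j,R_j$. We have $\E g=\E_p[h(q/p-1)]$, so Theorem~\ref{thm:probe}(ii) gives
\[
\E B=\alpha\Delta+\tfrac12\sqrt k\,\E_p[h\rho].
\]
By Theorem~\ref{thm:probe}(i), Cauchy--Schwarz, and Theorem~\ref{thm:linear}, $\norm{\E_p[h\rho]}_F^2\le\E_p\rho^2\le38\eta^2D/k$. Hence $\norm{\E B-\Delta}_F\le(1-a+4\eta)\sqrt D$. Together with \eqref{eq:angles}, this gives
\[
\norm{\E H-K}_F\le(1-a+8\eta)\sqrt{2D}.
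\]

Next we bound the variance. Given a basis $V$, the difference of its two empirical averages has mean $\E_{p_V}[h(q_V/p_V-1)]$ and total variance at most $2\Lambda d/R$. Because Theorem~\ref{thm:probe}(i) holds for each $V$ separately, the squared norm of this mean is at most $\E_{p_V}(q_V/p_V-1)^2$. By Lemma~\ref{lem:chi}, the latter averages to $\chi^2\le4D/k$. Therefore
\[
\E\norm{B-\E B}_F^2\le\frac k{4L}\Big(\chi^2+\frac{2\Lambda d}R\Big)\le\frac DL+\frac{\Lambda dk}{2LR}.
\]

The clipping step is the Frobenius projection onto the convex set $\{H':\norm{H'-P_0}_2\le\eta\}$, which contains $K$. It does not increase the Frobenius distance to $K$, and it leaves the spectral distance at most $2\eta$. Lemma~\ref{lem:round} now gives $\norm{P_{j+1}-K}_2\le4\eta$ and
\[
\E D(P_{j+1})\le\frac1{(1-2\eta)^2}\Big[\Big((1-a+8\eta)^2+\frac1L\Big)D+\frac{\Lambda dk}{2LR}\Big].
\]
Since $(1-a)^2<1-a$, we can take $\eta$ small and $L$ large.
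\end{proof}

Continuing these rounds to the end would use $O(\log(m/\eps))$ bases. The third phase removes the dependence on $\eps$.

\begin{lemma}\label{lem:final}
For a small enough absolute constant $\beta$, if $D(P)\le\beta^2/d$, then steps 3(a)--(c) reach trace distance at most $\eps$ with probability at least $0.98$.
\end{lemma}
\begin{proof}
We have $K=P[B_*]$, where $B_*=\sum_j(s_j/c_j)f_je_j^\dagger\in\mathcal B$. Let $f(B)$ be the expected value of $h$ on records of $\Psi_{P[B]}$, averaged over the $L'$ bases. Its derivative $\mathcal J$ at $0$ is the average of the maps $B\mapsto2\E_{p_V}[h\ip GB]$.

Here $h$ is $G$ times an indicator, so by Lemma~\ref{lem:split} each of these maps is symmetric with spectrum in $[0,2]$. Their Haar mean is $2\alpha I$ by Theorem~\ref{thm:probe}. Thus Fact~\ref{fact:bernstein} gives $aI\preceq\mathcal J\preceq2I$ with probability at least $0.99$. Fix such bases.

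The vector $\psi(B)=\bigwedge_j(e_j+Be_j)$ is holomorphic in $B$, and
\[
1\le\norm{\psi(B)}^2=\det(I+B^\dagger B)\le e^{\norm B_F^2}.
\]
By Cauchy's estimates, its first two derivatives in unit directions are $O(1)$ on the Frobenius unit ball. The same then holds for $\Psi_{P[B]}=\psi(B)/\norm{\psi(B)}$. For a unit $E\in\calT_P$, the number $\ip E{f(B)}$ is the expectation in $\Psi_{P[B]}$ of a fixed observable of norm at most $\sqrt{\Lambda d}$. So the second derivative of $f$ is $O(\sqrt d)$, and on $\mathcal B$ its first derivative is within $O(\beta)$ of $\mathcal J$. For small $\beta$, the map $B\mapsto B-\frac12f(B)$ is therefore $(1-a/4)$-Lipschitz on $\mathcal B$.

It follows that one iteration, from $B$ to $B'$, satisfies
\[
\norm{B'-B_*}_F\le(1-a/4)\norm{B-B_*}_F+\tfrac12\norm{\hat f_*-f(B_*)}_F+\tfrac12\norm{\hat f-f(B)}_F .
\]
The last two norms each have mean at most $\sqrt{\Lambda d/(L'R')}$. After $i$ iterations, the expected trace distance is thus $O\big((1-a/4)^i+\sqrt{d/(L'R')}\big)$. Our choices of $i$ and $R'$ make this at most $\eps/100$, and Markov's inequality finishes the proof.
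\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The costs were counted in Section~\ref{sec:algorithm}. By Lemmas~\ref{lem:average} and \ref{lem:one} and Theorem~\ref{thm:two}, the first phase gives $\norm{P_0-K}_2\le\zeta$ with probability at least $0.99$. We take $\zeta\le\eta$ and condition on such a $P_0$. Then $D(P_0)\le D_0$.

Let $\mathcal E_j$ be the event that $D(P_i)\le\eta^2k_i$ for all $i<j$. We claim that $\E[D(P_j)\mathbf 1_{\mathcal E_j}]\le D_j$. Indeed, each round uses new randomness, so Lemma~\ref{lem:step} and induction give
\[
\E[D(P_{j+1})\mathbf 1_{\mathcal E_{j+1}}]\le(1-a)D_j+aD_j/2=D_{j+1}.
\]
By Markov's inequality, $\mathcal E_{j_*}$ fails with probability at most $\eta^{-2}\sum_jD_j/k_j$. For the $O(\log n)$ indices with $n\kappa^j\ge1$, we have
\[
D_j/k_j\le4\zeta^2/\lambda_j\le4\zeta^2(\kappa^{j/2}+1/\log_2n).
\]
For the other indices, the bounds $D_j/k_j\le D_j$ form a geometric sequence starting below $\zeta^2$. The whole sum is $O(\zeta^2)$, and we fix $\zeta$ so that $\mathcal E_{j_*}$ fails with probability at most $0.01$.

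One more use of Markov's inequality gives $D(P_{j_*})\le\max\{\eps^2,\beta^2/d\}$ with probability at least $0.98$. If $\eps^2\ge\beta^2/d$, we are done by \eqref{eq:angles}. Otherwise Lemma~\ref{lem:final} applies. The total failure probability is at most $0.05$.
\end{proof}

\section{Comparison with Quantum State Tomography}

One particle of $\Psi_K$ is in the rank-$n$ mixed state $K/n$. Learning a general rank-$n$ state to constant trace distance with non-adaptive single-copy measurements takes $\Theta(mn^2)$ copies \cite{KRT,HHJ}, and this analogy is behind the suggestion in \cite{AG}. Theorem~\ref{thm:main} shows that fermions are easier by almost a factor of $n$.

For completeness, we show that our leading term cannot be improved. The argument is the standard one for pure states \cite{Hay,Har}, which was applied to fermionic Gaussian states in \cite{WW,CFG}.

\begin{theorem}\label{thm:lower}
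Let $2\le n\le m/2$ and $\eps\le1/4$. Suppose that a joint measurement of $N$ copies outputs, for every $K$, a non-interacting state within trace distance $\eps$ of $\Psi_K$ with probability at least $2/3$. Then $N\ge n(m-n)/(3\eps^2)$.
\end{theorem}
\begin{proof}
Let $\Pi_N$ project onto the span of the vectors $\Psi_K^{\otimes N}$. This span is the irreducible representation of $U(m)$ whose Young diagram is an $n\times N$ rectangle. By Weyl's formula, its dimension is
\[
d_N=\prod_{i=1}^n\prod_{j=1}^{m-n}\frac{N+i+j-1}{i+j-1}.
\]
Write $\varrho_K=\Psi_K\Psi_K^\dagger$. For Haar-random $K$, Schur's lemma gives $\E\varrho_K^{\otimes N}=\Pi_N/d_N$. Let $\mathcal M(dP)$ be the measurement, and put $s=N+m$. Since $\Pi_{N+s}\preceq\Pi_N\otimes I$,
\[
\tfrac23(1-\eps^2)^s\le\E|\Psi_P^\dagger\Psi_K|^{2s}
=\frac1{d_{N+s}}\int\tr\big[(\mathcal M(dP)\otimes\varrho_P^{\otimes s})\Pi_{N+s}\big]
\le\frac{d_N}{d_{N+s}}\le2^{-n(m-n)} .
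\]
Taking logarithms, and using $n(m-n)\ge4$ and $\eps\le1/4$, gives $N+m\ge n(m-n)/(2\eps^2)$. Finally, $m\le n(m-n)\le n(m-n)/(16\eps^2)$.
\end{proof}

\section{Open Problems}

Three questions remain about the costs in Theorem~\ref{thm:main}.
\begin{enumerate}
\item \textbf{A constant number of bases.} Do $O(1)$ bases suffice with $\tilde O(mn/\eps^2)$ copies? We spend logarithmically many on matrix concentration and on fresh data for each round, and we know no growing lower bound.
\item \textbf{The additive terms.} Can one algorithm have the bases and time of row (a) and the copies of row (c)? Only the estimate in Lemma~\ref{lem:M} stands in the way. We also do not know how to remove the squared logarithms at constant $\eps$ while using few bases.
\item \textbf{Explicit bases.} Our guarantee holds for each state with high probability over the bases. Is there an explicit list of $O(\log m)$ networks that works for all states?
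\end{enumerate}
It would also be interesting to treat pure Gaussian states without a fixed particle number, and to understand how much particle loss the algorithm can tolerate.

\end{document}
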